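# The Sample Complexity of Auctions with Partially Ordered Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Huang, and Psomas studied auctions in which each bidder carries a public real-valued signal, and a larger signal means a stochastically larger value. For one item and $n$ regular bidders they showed that $\tilde O(n^2\epsilon^{-4}q^{-1})$ samples suffice to learn a $1-O(\epsilon)$ approximately optimal auction, where $q$ measures the tail in the signal space.

We determine the sample complexity, up to logarithmic factors, when the signals obey an unknown partial order from an arbitrary known family. In every downward-closed environment it is $\tilde\Theta(\Delta\epsilon^{-2}q^{-1})$, where $\Delta$ is a combinatorial dimension of the family at scale $\epsilon$. This gives $\tilde\Theta(\epsilon^{-3}q^{-1})$ in the original model. It gives $\tilde\Theta((d+\epsilon^{-1})\epsilon^{-2}q^{-1})$ when bidders are ranked by an unknown linear function of $d$ features.

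## 1 Introduction

Myerson's theory [Mye81] tells an auctioneer how to maximize revenue once she knows the value distribution of each bidder. More often she has records of past bidders, a few observable attributes of the present ones, and some idea of which attributes go with higher values. We ask how many records she needs.

**Sample Complexity.** Cole and Roughgarden [CR14] posed this question for bidders who can each be sampled separately. For one item and regular distributions, Guo, Huang, and Zhang [GHZ19] showed that the answer is $\tilde\Theta(n\epsilon^{-3})$ samples per bidder.

**Side Information.** In the *signals model* of Devanur, Huang, and Psomas [DHP16], bidders and samples come from one population, and each has a signal in $[0,1]$. Suppose that profiles containing a signal from the top $q$ fraction account for at most an $\epsilon$ fraction of the optimal revenue. Their theorem for $n$ bidders and one item gives an upper bound of $O(n^2\epsilon^{-4}q^{-1}\log^2(n/\epsilon))$. For one bidder they give an upper bound of $\tilde O(\epsilon^{-3}q^{-1})$ and a lower bound of $\Omega(\epsilon^{-4}\log(1/q))$. They leave open both these gaps and the treatment of high dimensional signals. We know of no published improvement of these bounds.

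Richer signals bring two difficulties. Two bidders may be incomparable, as when one has the higher income and the other the higher click-through rate. The order may also be unknown, as when values increase with an unknown combination of features. We cover both by letting the order be an unknown member of a family of partial orders. For every such family and every downward-closed environment, we prove upper and lower bounds that match up to logarithms. In the original model this removes a factor of $n^2/\epsilon$ from the upper bound, up to logarithms, and shows that the linear dependence on $1/q$ is necessary.

**Techniques.** The analysis of [DHP16] estimates each bidder's distribution from samples with slightly lower signals and then applies strong revenue monotonicity. That property fails outside matroids [CHMY22], and under an unknown order we do not know which samples are lower.

We work instead with a single random bidder whom it costs $\lambda$ to serve. A comparison theorem shows that nested pricing rules, one nearly optimal for each $\lambda$, yield a nearly optimal auction.

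The central difficulty is to learn these rules. The profit of each fixed price is monotone in the signal, but the best price is not. Describing the best price by one monotone function per candidate price would lose a polynomial factor. We show by an isolation argument that polylogarithmically many monotone functions suffice. We then make the rules nested by clipping them along a search tree.

**Extensions.** Section 8 computes the dimension for several families. It also gives nearly tight bounds for signals with independent coordinates.

### 1.1 Other Related Work

**Auctions.** Viewing an auction as a family of monopoly problems goes back to Bulow and Roberts [BR89]; see also [AFHH13]. Chen et al. [CHMY22] handle downward-closed environments without signals by bounding the error of estimated virtual values above a threshold. Section 6.2 uses a similar accounting. Our lower bound uses the pair of distributions of Huang, Mansour, and Roughgarden [HMR15], stacked geometrically as in [DHP16]. Learning with covariates under other assumptions is studied in [XZS25, HK25].

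**Learning and Combinatorics.** Our dimension is a relative of the scale-sensitive dimensions of [ABCH97]. For a single order it is the quantity studied by Greene and Kleitman [GK76]. Distributions ordered by an unknown score are known in statistics as distributional index models [HKZ23, BHL24], where the goal is estimation.

Isolation by subsampling is due to Valiant and Vazirani [VV86], and reading off an isolated element bit by bit is a group testing device [CM05]. The lattice argument in Section 6.2 is that of Topkis [Top78]. A divide-and-conquer merging of threshold predictors, related to our clipping step, appears in [GT25].

### 1.2 Future Directions

Our bounds leave a polylogarithmic gap. The learner for the original model runs in polynomial time, but the general learner is information theoretic. An efficient learner with the optimal sample complexity for linear scores remains to be found.

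## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$, and use $\wedge,\vee$ for pointwise minimum and maximum. Hats denote empirical quantities. Throughout, $\epsilon$ is below a small absolute constant and $0<q\le\epsilon/n$. We assume the usual measurability conditions for uniform convergence.

### 2.1 Single Parameter Revenue Maximization

A *downward-closed environment* is a compact, downward-closed set $\mathcal X\subseteq[0,1]^n$ of feasible allocations that contains every unit vector. Auctions are dominant strategy incentive compatible (DSIC) and individually rational (IR), with nonnegative payments.

For weights $\mathbf y\ge0$, let $x(\mathbf y)$ be the lexicographically smallest maximizer of $x\cdot\mathbf y$ over $\mathcal X$. Then $x_i(\mathbf y)=0$ when $y_i=0$. Adding the optimality inequalities for two values of $y_i$ shows that $x_i$ is nondecreasing in $y_i$. For a bounded random variable $Y\ge0$ and a vector $\mathbf Y$ of $n$ independent copies, define
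$$W(Y)=\mathbf E[x(\mathbf Y)\cdot\mathbf Y],\qquad h_Y(\lambda)=\mathbf E(Y-\lambda)^+ .$$

A value distribution with sale probabilities $Q(p)=\Pr[v\ge p]$ has *revenue curve* $R(a)=a\cdot\sup\{p:Q(p)\ge a\}$ on $(0,1]$. It is *regular* if $R$ is concave. We use two standard forms of Myerson's theorem [Mye81].

- With one bidder, the optimal revenue is the *monopoly revenue* $\sup_p pQ(p)$.
- With independent, bounded, regular values, the optimal revenue is $\mathbf E\max_{x\in\mathcal X}\sum_i x_iR_i'(T_i)^+$, where the $T_i$ are independent and uniform on $[0,1]$.

### 2.2 Signals Model

Let $Z$ be a set of at least two signals, and let $\mathcal O$ be a known nonempty family of partial orders on $Z$. The samples and the $n$ bidders are independent draws $(z,v)$ from an unknown distribution $\mathcal D$. The auctioneer sees the samples and the bidders' signals, and then chooses an auction.

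Let $D^z$ be the distribution of $v$ given $z$, with sale probabilities $Q_z$, revenue curve $R_z$, and monopoly revenue $r(z)$. Let $\mathrm{Opt}(\mathbf z)$ be the optimal revenue for $D^{z_1}\times\dots\times D^{z_n}$, so that
$$\max_i r(z_i)\le \mathrm{Opt}(\mathbf z)\le\sum_i r(z_i).$$
The benchmark is $\mathrm{OPT}=\mathbf E\,\mathrm{Opt}(\mathbf z)$, assumed positive and finite.

A *marking* is a function $u:Z\to[0,1]$. It marks each bidder $i$ independently with probability $u(z_i)$. It is a *top* marking if $r(z)\ge r(z')$ whenever $u(z)>0$ and $u(z')<1$.

**Definition 1.** The distribution $\mathcal D$ is *admissible* if the following hold.

1. Every $D^z$ is regular.
2. For some order $\succeq$ in $\mathcal O$, $D^z$ first order stochastically dominates $D^{z'}$ whenever $z\succeq z'$.
3. (Small tail.) Some top marking $u^*$ with $\mathbf Eu^*=q$ satisfies
$$\mathbf E\big[\mathbf 1\{\text{some bidder is marked}\}\cdot\mathrm{Opt}(\mathbf z)\big]\le\epsilon\,\mathrm{OPT}.$$

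The model of [DHP16] has $Z=[0,1]$ with its usual order. Their $q$-bounded tail implies condition 3 with $q=q(\epsilon)$, by marking the largest signals.

The convention $q\le\epsilon/n$ costs at most a factor of two in their model. Optimal revenue is monotone under stochastic dominance, so conditioning on no marked bidder cannot raise it. Thus $(1-q)^n\ge1-\epsilon$, which gives $q\le2\epsilon/n$. Halving $q$ preserves condition 3.

**Lemma 2.1.** Let $\tau=\mathbf E[u^*(z)r(z)]$. Then $n\tau\le2\epsilon\,\mathrm{OPT}$, and $\mathbf E[ur]\le\tau$ for every marking $u$ with $\mathbf Eu\le q$.

*Proof.* Profiles with exactly one marked bidder contribute at least $n\tau(1-q)^{n-1}\ge n\tau/2$. For the second claim, since $u^*$ is a top marking, there is $t\ge0$ with $(u^*-u)(r-t)\ge0$ pointwise. Take expectations. ∎

### 2.3 Pricing Rules

A *pricing rule* is a map $p:Z\to[0,\infty]$, where the price $\infty$ earns nothing. Its *profit* at cost $\lambda\ge0$ is
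$$U_\lambda(p)=\mathbf E\big[(p(z)-\lambda)\mathbf 1\{v\ge p(z)\}\big].$$
The optimal profit is $\Pi(\lambda)=\mathbf E\,g_z(\lambda)$, where $g_z(\lambda)=\sup_p(p-\lambda)^+Q_z(p)$.

For $\lambda\le\lambda'$ and rules $p,p'$ with bounded finite prices, we have the *exchange inequality*
$$U_\lambda(p\wedge p')+U_{\lambda'}(p\vee p')\ge U_\lambda(p)+U_{\lambda'}(p'). \tag{1}$$
Indeed, the two sides differ by $(\lambda'-\lambda)\Pr[p'(z)\le v<p(z)]$. The inequality holds for any distribution of $(z,v)$, in particular for the empirical one and conditionally on $z$.

### 2.4 Concentration

A sample is *$\eta$-accurate* for an event $A$ if each of $P(A)+q$ and $\hat P(A)+q$ is at least $1-\eta$ times the other. Suppose $F$ takes values in $[0,1]$ and the sample is $\eta$-accurate for all events $\{F>y\}$ with $y\ge0$. Integrating over $y\in[0,1]$ gives
$$\mathbf EF+q\ge(1-\eta)(\hat{\mathbf E}F+q),\qquad \hat{\mathbf E}F+q\ge(1-\eta)(\mathbf EF+q). \tag{2}$$

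**Lemma 2.2.** Suppose a class of events has at most $\Gamma(k)$ traces on any $k$ points. If $m\ge\eta^{-2}q^{-1}\ln(8\Gamma(2m)/\delta)$, then with probability at least $1-\delta$ a sample of size $m$ is $\eta$-accurate for the whole class.

*Proof.* The relative deviation inequalities of Vapnik and Chervonenkis [BBL05, Theorem 5.1] state that with probability at least $1-\delta$, every event in the class satisfies
$$|P-\hat P|\le2\sqrt{\max\{P,\hat P\}\cdot\ln(8\Gamma(2m)/\delta)/m}.$$
The right side is at most $2\eta\sqrt{q\max\{P,\hat P\}}\le\eta(\max\{P,\hat P\}+q)$. ∎

We also use Sauer's lemma: a class of VC dimension $d$ has at most $\sum_{i\le d}\binom ki\le(k+1)^d$ traces on $k$ points.

## 3 Main Results

Table 1 lists the main special cases. Each new bound holds in every downward-closed environment, and depends on $n$ only through $q$.

| Side information | Previous bounds [DHP16] | This paper |
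|---|---|---|
| Real signal, one bidder | $\Omega(\epsilon^{-4}\log\frac1q)$, $\tilde O(\epsilon^{-3}q^{-1})$ | $\tilde\Theta(\epsilon^{-3}q^{-1})$ |
| Real signal, $n$ bidders | $\tilde O(n^2\epsilon^{-4}q^{-1})$ for one item | $\tilde\Theta(\epsilon^{-3}q^{-1})$ |
| Unknown linear score on $\mathbb R^d$ | none | $\tilde\Theta((d+\epsilon^{-1})\epsilon^{-2}q^{-1})$ |
| Grid $[M]^d$, constant $d$ | none | $\tilde\Theta(M^{d-1}\min\{M,\epsilon^{-1}\}\epsilon^{-2}q^{-1})$ |
| $d$ independent real signals, constant $d$ | none | $\tilde\Theta(\epsilon^{-d-2}q^{-1})$ |

*Table 1: Samples needed for a $1-O(\epsilon)$ approximation.*

### 3.1 Sample Complexity: Arbitrary Families of Orders

**Definition 2.** A *ladder with $B$ levels* consists of distinct signals $z_1,\dots,z_N$ and levels $\ell_1,\dots,\ell_N\in\{0,\dots,B-1\}$ with the following property. For every $\omega\in\{0,1\}^N$, the map $z_j\mapsto2\ell_j+\omega_j$ is monotone (nondecreasing) in some order from $\mathcal O$. The *ladder dimension* $\Delta_B$ is the supremum of $N$ over such ladders. We write $\Delta=\Delta_{\lceil1/\epsilon\rceil}$.

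The dimension is nondecreasing in $B$. Splitting a ladder by level gives
$$\Delta_{B+B'}\le\Delta_B+\Delta_{B'}. \tag{3}$$

**Theorem 3.1 (Upper bound).** For every family $\mathcal O$ with $\Delta<\infty$ and every downward-closed environment, there is a learner that uses
$$O\left(\frac{\Delta+\log(1/\delta)}{\epsilon^2q}\,\log^9\frac\Delta q\right)$$
samples and has the following guarantee. For every admissible $\mathcal D$, with probability at least $1-\delta$, its auction has expected revenue at least $(1-O(\epsilon))\,\mathrm{OPT}$. The hidden constants are absolute.

Taking $\delta=\epsilon$ gives a $1-O(\epsilon)$ approximation in expectation, which is the guarantee proved in [DHP16].

**Theorem 3.2 (Lower bound).** Fix any constant $C\ge1$. Let $\epsilon\le1/(68C)$ and $q\le\epsilon/(16n)$. For every family $\mathcal O$ and every downward-closed environment, a learner with expected revenue at least $(1-C\epsilon)\,\mathrm{OPT}$ on all admissible distributions needs $\Omega(\Delta\epsilon^{-2}q^{-1})$ samples. If $\Delta=\infty$, no finite number suffices.

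### 3.2 Sample Complexity: Real Signals

In the original model $\Delta=\lceil1/\epsilon\rceil$, and a simpler learner has fewer logarithmic factors.

**Theorem 3.3.** For $Z=[0,1]$ with its usual order, the guarantee of Theorem 3.1 is achieved with
$$O\big(\epsilon^{-3}q^{-1}\log^2(1/q)+\epsilon^{-2}q^{-1}\log(1/\delta)\big)$$
samples. The learner runs in time polynomial in the sample size. So does the auction, given an oracle for $x(\cdot)$.

### 3.3 Revenue Comparison

The next theorem takes the place of strong revenue monotonicity.

**Theorem 3.4.** Let $Y,Y'\ge0$ be bounded random variables, and let $c\in[0,1]$, $\theta\in[0,1)$, and $\beta\ge0$.

(a) If $c\,h_Y(\lambda)\le h_{Y'}(\lambda)+\theta\lambda+\beta$ for all $\lambda\ge0$, then $W(Y')\ge(1-n\theta)\,c\,W(Y)-n\beta$.

(b) If $c\,\Pi(\lambda)\le h_{Y'}(\lambda)+\theta\lambda+\beta$ for all $\lambda\ge0$, then $W(Y')\ge(1-n\theta)\,c\,\mathrm{OPT}-n\beta$.

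### 3.4 Selecting a Maximizer of Monotone Functions

Selecting the largest of $K$ monotone functions has complexity only polylogarithmic in $K$.

**Theorem 3.5.** Let $B\ge2$ and $K=2^b\ge2$ be powers of two. There is a class $\mathcal C$ of maps $Z\to[K]$, depending only on $\mathcal O$, $B$, and $K$, with two properties.

(a) It has at most $(m+1)^{13b^3\Delta_B\log_2B}$ traces on any $m$ signals.

(b) Let $f_1,\dots,f_K:Z\to[B-1]$ be monotone in a common order from $\mathcal O$, and let $z$ have any distribution. Then some $\kappa\in\mathcal C$ satisfies $\Pr[f_{\kappa(z)}(z)=\max_kf_k(z)]\ge1-1/K$.

### 3.5 Organization of the Proofs

Sections 4 and 5 prove Theorems 3.4 and 3.5. Section 6 builds an auction from pricing rules. Section 7 proves the sample complexity bounds, and Section 8 derives the entries of Table 1.

## 4 Proof of Revenue Comparison

**Part (a).** Write $Y=y(T)$ and $Y'=\tilde y(T)$ in distribution, with $y,\tilde y$ nonincreasing and $T$ uniform on $[0,1]$. Define
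$$R_Y(a)=\int_0^ay(t)\,dt=\min_{\lambda\ge0}\big(a\lambda+h_Y(\lambda)\big),$$
where the minimum is attained at $\lambda=y(a)$. Define $R_{Y'}$ likewise. For $a\in[0,1]$ and $\lambda\ge0$, the hypothesis gives
$$(\theta+(1-\theta)a)\lambda+h_{Y'}(\lambda)\ge(1-\theta)a\lambda+c\,h_Y(\lambda)-\beta\ge(1-\theta)\,c\,R_Y(a)-\beta .$$
Minimizing over $\lambda$,
$$R_{Y'}(\theta+(1-\theta)a)\ge(1-\theta)\,c\,R_Y(a)-\beta. \tag{4}$$

Consider the allocation rule $x(y(T_1),\dots,y(T_n))$ with independent uniform $T_i$. The expected allocation of bidder $i$ given $T_i=t$ is nonincreasing in $t$ and lies in $[0,1]$. So for almost all $t$ it equals $\Pr[A_i>t]$, for some random variable $A_i\in[0,1]$. Hence $W(Y)=\sum_i\mathbf E\,R_Y(A_i)$.

Now define a second feasible allocation rule.

- If all $T_i>\theta$, apply the first rule to the quantiles $(T_i-\theta)/(1-\theta)$.
- If exactly one bidder has $T_i\le\theta$, serve her alone.
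- Otherwise serve nobody.

Under this rule, the expected allocation of bidder $i$ given $T_i=t$ is $(1-\theta)^{n-1}\Pr[\theta+(1-\theta)A_i>t]$ for almost all $t$. Evaluate the rule with weights $\tilde y(T_i)$ and apply (4):
$$W(Y')\ge(1-\theta)^{n-1}\sum_i\mathbf E\,R_{Y'}(\theta+(1-\theta)A_i)\ge(1-\theta)^n\,c\,W(Y)-n\beta .$$
Finally, $(1-\theta)^n\ge1-n\theta$.

**Part (b).** Truncate all values at $M$. The revenue curve of signal $z$ becomes $R_{z,M}(a)=\min\{R_z(a),Ma\}$, which is concave and vanishes at $0$. Let $Y_M=R'_{z,M}(T)^+$, with $z$ random and $T$ independent and uniform. By Myerson's theorem, $W(Y_M)$ is the benchmark of the truncated distribution. Moreover,
$$h_{Y_M}(\lambda)=\mathbf E\max_{a\in[0,1]}\big(R_{z,M}(a)-\lambda a\big)\le\Pi(\lambda),$$
so part (a) applies with $Y=Y_M$.

On truncated values, any auction earns at least its original revenue from the event $\{\max_iv_i\le M\}$. By monotone convergence for each signal profile, and then Fatou's lemma, $\liminf_{M\to\infty}W(Y_M)\ge\mathrm{OPT}$. ∎

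## 5 Proof of the Selection Theorem

Let $\mathcal F_B$ be the class of maps $Z\to\{0,\dots,B-1\}$ that are monotone in some order from $\mathcal O$.

**Lemma 5.1.** If $B$ is a power of two, then $\mathcal F_B$ has at most $(m+1)^{\Delta_B\log_2B}$ traces on $m$ signals.

*Proof.* The case $B=1$ is trivial. If $f\in\mathcal F_B$, then $\ell=\lfloor f/2\rfloor\in\mathcal F_{B/2}$. Fix the trace of $\ell$, and consider the binary traces $f-2\ell$ compatible with it. Any set they shatter is a ladder with levels $\ell$. By Sauer's lemma there are at most $(m+1)^{\Delta_B}$ of them. The claim follows by induction. ∎

*Proof of Theorem 3.5.* Identify $[K]$ with $\{0,1\}^b$. A map $\kappa\in\mathcal C$ is specified by any choice of functions $\phi$ and $\phi_{i,t,a}$ in $\mathcal F_B$, for $i\in[6b^2]$, $t\in[b]$, and $a\in\{0,1\}$.

Call $i$ *readable at $z$* if, for every $t$, exactly one bit $a_t$ satisfies $\phi_{i,t,a_t}(z)=\phi(z)$. Let $\kappa(z)=(a_1,\dots,a_b)$ for the first readable $i$, and let $\kappa(z)$ be a fixed default if there is none. The specification uses $12b^3+1\le13b^3$ functions, so Lemma 5.1 gives (a).

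For (b), define $f_J=\max_{k\in J}f_k$ for $J\subseteq[K]$, with $f_\emptyset=0$. Each $f_J$ lies in $\mathcal F_B$. Given sets $J_1,\dots,J_{6b^2}$, take
$$\phi=f_{[K]},\qquad\phi_{i,t,a}=f_{\{k\in J_i\,:\,k_t=a\}}.$$
Let $S(z)$ be the set of maximizers of $f_k(z)$. Then $\phi_{i,t,a}(z)=\phi(z)$ exactly when some element of $J_i\cap S(z)$ has $t$-th bit $a$. So $i$ is readable exactly when $J_i\cap S(z)$ is a singleton, and in that case the bits spell out its element.

Choose the sets $J_i$ independently as follows. Pick $j\in[b]$ uniformly, and keep each $k$ independently with probability $2^{-j}$. Fix $z$ and let $s=|S(z)|$. Some $j\in[b]$ has $2^{j-1}\le s\le2^j$. For that $j$, the intersection is a singleton with probability
$$s2^{-j}(1-2^{-j})^{s-1}\ge\frac1{2e}\ge\frac16 .$$
Thus the probability that no index is readable at $z$ is at most $(1-\frac1{6b})^{6b^2}\le1/K$. Averaging over $z$ shows that some fixed choice of the sets satisfies (b). ∎

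## 6 From Pricing Rules to Auctions

### 6.1 Capping the Prices

Call $H$ a *good cap* if $\Pr[v\ge H]\ge q/4$ and $\Pr[v>H]\le q$. If a sample of size $m$ is $\frac16$-accurate for all half-lines of values, then its $\lceil qm/2\rceil$-th largest value is a good cap. By Lemma 2.2, $O(q^{-1}\log\frac1{q\delta})$ samples find one with probability at least $1-\delta$.

Let $\bar g_z(\lambda)=\sup_{p\le H}(p-\lambda)^+Q_z(p)$ and $\bar\Pi(\lambda)=\mathbf E\,\bar g_z(\lambda)$. The function $\bar\Pi$ is nonincreasing and 1-Lipschitz, and it vanishes for $\lambda\ge H$.

**Lemma 6.1.** A good cap satisfies $0<nqH\le5\,\mathrm{OPT}$, and
$$\Pi(\lambda)\le\bar\Pi(\lambda)+q\lambda+\tau\qquad\text{for all }\lambda\ge0. \tag{5}$$

*Proof.* Offering the price $H$ to the bidders in turn, until one accepts, earns at least $H(1-(1-q/4)^n)\ge nqH/5$. This bounds $nqH$ from above.

Fix $z$ and let $u=u(z)=\Pr[v>H\mid z]$. Consider a price $p>H$ with $a=Q_z(p)>0$, so $a\le u$. For $t\in(u,1]$, the value at quantile $t$ is at most $H$. Concavity and $R_z(1)\ge0$ therefore give
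$$tH\ge R_z(t)\ge(1-t)R_z(a)\ge(1-t)pa .$$
Letting $t\downarrow u$ gives $uH\ge(1-u)pa$, which is also true when $u=1$. Hence
$$pa\le uH+u\,r(z)\le\bar g_z(\lambda)+u\lambda+u\,r(z).$$
The right side therefore bounds $g_z(\lambda)$. Since $\mathbf Eu\le q$, Lemma 2.1 gives (5).

If $H=0$, then (5) and Theorem 3.4(b) with $Y'=0$ give $0\ge(1-3\epsilon)\mathrm{OPT}$, a contradiction. ∎

In the upper bound proofs we fix a good cap, found from its own batch of samples, and rescale values so that $H=1$. Then
$$nq\le5\,\mathrm{OPT}. \tag{6}$$
A *$K$-grid rule* takes values in $\{1/K,2/K,\dots,1,\infty\}$. Rounding a price down to the grid shows that
$$\max_{k\in[K]}\,(k/K-\lambda)^+Q_z(k/K)\ge\bar g_z(\lambda)-1/K. \tag{7}$$

### 6.2 The Empirical Auction of a Lattice

**Theorem 6.2.** Let $\mathcal L$ be a finite set of $K$-grid rules that is closed under $\wedge$ and $\vee$ and contains the constant rule $\infty$. Let $\alpha\in[0,1]$ and $\beta\ge0$. Suppose that for each $\lambda\ge0$, some $p\in\mathcal L$ satisfies
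$$p\ge\lambda\ \text{ everywhere},\qquad U_\lambda(p)\ge(1-\alpha)\bar\Pi(\lambda)-\beta. \tag{8}$$
Then $O(\epsilon^{-2}q^{-1}\log(2K|\mathcal L|/\delta))$ fresh samples yield, with probability at least $1-\delta$, an auction with revenue at least $(1-\alpha-27\epsilon)\,\mathrm{OPT}-n\beta$.

*Proof.* There are at most $(K+1)|\mathcal L|$ events of the form $\{v\ge p(z)>y\}$ with $p\in\mathcal L$ and $y\ge0$. By Lemma 2.2 we may assume that the sample is $\epsilon$-accurate for all of them. Every use of (2) below is for a function whose superlevel sets have this form.

**Weights.** By (1), the maximizers of $\hat U_\lambda$ over $\mathcal L$ are closed under $\vee$. Let $p_\lambda$ be the largest one. For $\lambda\le\lambda'$, inequality (1) shows that $p_\lambda\vee p_{\lambda'}$ maximizes $\hat U_{\lambda'}$, so $p_\lambda\le p_{\lambda'}$.

Thus $\lambda\mapsto p_\lambda$ is a nondecreasing step function, equal to $\infty$ for $\lambda\ge1$. It is right-continuous, because its right limit at $\lambda$ is also a maximizer at $\lambda$. Define the weight $\psi(z,v)=\int_0^1\mathbf 1\{v\ge p_\lambda(z)\}\,d\lambda$. Then
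$$\psi(z,v)>\lambda\iff v\ge p_\lambda(z).$$
The continuous, piecewise linear function $\hat U_\lambda(p_\lambda)$ has right derivative $-\hat P(\psi>\lambda)$ and vanishes at $\lambda=1$. Therefore
$$\hat U_\lambda(p_\lambda)=\hat{\mathbf E}(\psi-\lambda)^+,\qquad\hat U_0(p_\lambda)=\hat{\mathbf E}[\psi\mathbf 1\{\psi>\lambda\}]. \tag{9}$$
Let $Y$ and $\hat Y$ denote $\psi$ under the true and the empirical distribution.

**The auction.** Allocate according to $x(\psi(z_1,v_1),\dots,\psi(z_n,v_n))$. The weight $\psi$ takes finitely many values. So, with the other weights fixed, the allocation of bidder $i$ is a finite sum
$$\sum_\lambda c_\lambda\mathbf 1\{\psi(z_i,v_i)>\lambda\},\qquad c_\lambda\ge0,\quad\sum_\lambda c_\lambda\le1 .$$
The coefficients depend only on the other weights. Charge her $\sum_\lambda c_\lambda p_\lambda(z_i)\mathbf 1\{v_i\ge p_\lambda(z_i)\}$. She faces a lottery over posted prices, so the auction is DSIC and IR.

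**Its revenue.** By (9) and two applications of (2),
$$U_0(p_\lambda)\ge(1-\epsilon)\hat U_0(p_\lambda)-\epsilon q\ge(1-2\epsilon)\,\mathbf E[\psi\mathbf 1\{\psi>\lambda\}]-2\epsilon q .$$
Multiply by $c_\lambda$, which is independent of $(z_i,v_i)$, sum over $\lambda$ and $i$, and take expectations. The revenue is at least $(1-2\epsilon)W(Y)-2\epsilon nq$. By (2) we also have $(1-\epsilon)h_{\hat Y}\le h_Y+\epsilon q$. Theorem 3.4(a) with $\theta=0$ now gives
$$\text{revenue}\ge(1-3\epsilon)W(\hat Y)-3\epsilon nq. \tag{10}$$

**Comparison with the optimum.** The rule $p$ in (8) has nonnegative profit on every pair $(z,v)$, so (2) applies to it. With $c=(1-\epsilon)(1-\alpha)$, we get
$$h_{\hat Y}(\lambda)\ge\hat U_\lambda(p)\ge c\,\bar\Pi(\lambda)-\beta-\epsilon q\ge c\,\Pi(\lambda)-q\lambda-\tau-\beta-\epsilon q,$$
where the first step is (9) and the last is (5). Apply Theorem 3.4(b) with $\theta=q$, and use $nq\le\epsilon$, Lemma 2.1, and (6):
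$$W(\hat Y)\ge(1-\alpha-9\epsilon)\,\mathrm{OPT}-n\beta .$$
Substituting this and (6) into (10) proves the theorem. ∎

## 7 Signals Model

Each learner below uses three independent batches of samples: one for the cap, one to build $\mathcal L$, and one for Theorem 6.2. We allow each batch failure probability $\delta/3$.

### 7.1 Upper Bound for Real Signals

We group signals into buckets of geometrically growing mass. As in [DHP16], the profit lost on lower signals is charged to the profit earned on slightly higher ones.

*Proof of Theorem 3.3.* Break ties between signals by attaching an independent uniform number to each. Take a batch of size $m=\Theta(\epsilon^{-2}q^{-1}\log\frac1{q\delta})$, with $qm\ge\epsilon^{-2}$, that is $\epsilon$-accurate for all intervals of signals.

Starting from the top, cut the signal space into intervals $I_1,\dots,I_L$. Interval $I_j$ contains $\lceil(1+\epsilon)^{j-1}qm/2\rceil$ samples, except that the last may contain fewer. Then $L=O(\epsilon^{-1}\log(1/q))$.

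Let $\mu_j$ be the probability of $I_j$. For $j<L$ we have $\hat\mu_j\ge q/2$ and $\hat\mu_{j+1}\le(1+2\epsilon)\hat\mu_j$. Accuracy gives
$$\mu_j\ge(1-3\epsilon)\hat\mu_j,\qquad(1-\epsilon)\mu_{j+1}\le(1+4\epsilon)\hat\mu_j,\qquad(1-\epsilon)\mu_1\le q/2+1/m+\epsilon q.$$
Hence
$$\mu_1\le q,\qquad\mu_j\ge(1-8\epsilon)\mu_{j+1}. \tag{11}$$

Let $K=\lceil1/(\epsilon q)\rceil$, and let $\mathcal L$ consist of the $K$-grid rules that are constant on each interval. Fix $\lambda$. On each $I_j$, choose the most profitable grid price that is at least $\lambda$, allowing $\infty$. Let $\pi_j\ge0$ be its profit conditioned on $I_j$.

By stochastic dominance and (7), $\pi_j\ge\bar g_z(\lambda)-1/K$ for every $z\in I_{j+1}$. By Lemma 2.1, $I_1$ contributes at most $\tau$ to $\bar\Pi(\lambda)$. So the chosen rule has profit
$$\sum_j\mu_j\pi_j\ge(1-8\epsilon)\sum_{j<L}\mu_{j+1}\pi_j\ge(1-8\epsilon)\bar\Pi(\lambda)-\tau-1/K .$$
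Thus (8) holds with $\alpha=8\epsilon$ and $n\beta\le7\epsilon\,\mathrm{OPT}$. Since $\log|\mathcal L|=O(\epsilon^{-1}\log^2(1/q))$, Theorem 6.2 gives the stated bound.

The rules $p_\lambda$ are computed separately on each interval, from the upper envelope of $K+1$ lines. There are at most $LK+1$ possible weights, so the payments need polynomially many oracle calls. ∎

### 7.2 Upper Bound for Arbitrary Families

Let $\eta=\epsilon/\log_2(1/q)$, and let $K=2^b$ be the least power of two that is at least $1/(\eta q)$. Then $b=\Theta(\log(1/q))$ and $b\eta=O(\epsilon)$. For $t\in[0,1]$ define
$$\mathrm{lev}(t)=1+\lfloor\log_{1+\eta}(1+t/q)\rfloor .$$
Let $B=O(b^2/\epsilon)$ be the least power of two exceeding $\mathrm{lev}(1)$, and let $\mathcal C$ be the class of Theorem 3.5. For $j\in[K]$, set $\lambda_j=j/K$ and $s_j=\bar\Pi(\lambda_j)+q$.

#### 7.2.1 Algorithm

**Step 1: Learn one rule per cost.** For $\kappa\in\mathcal C$, let
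$$F_{j,\kappa}(z,v)=(\kappa(z)/K-\lambda_j)^+\,\mathbf 1\{v\ge\kappa(z)/K\}.$$
Choose $\kappa_j$ to maximize $\hat{\mathbf E}F_{j,\kappa}$, and put $\hat s_j=\hat{\mathbf E}F_{j,\kappa_j}+q$. Let $p_j$ be the rule $\kappa_j/K$, with prices below $\lambda_j$ replaced by $\infty$. The numbers $\hat s_j$ are nonincreasing in $j$ and lie in $[q,1+q]$.

**Step 2: Build a binary search tree on $[K]$.** Call an interval $I$ of indices *flat* if $\max_I\hat s\le2\min_I\hat s$. The root of a flat interval is its median. The root of any other interval is its smallest index $j$ with $\hat s_j\le2\min_I\hat s$. Recurse on both sides of the root.

**Step 3: Clip.** Process the tree from the top. Let $j^-$ be the largest ancestor of $j$ that is smaller than $j$, and let $j^+$ be the smallest ancestor that is larger. Set
$$p'_j=(p_j\vee p'_{j^-})\wedge p'_{j^+},$$
omitting a term if that ancestor does not exist.

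**Step 4: Output** the auction of Theorem 6.2 for $\mathcal L=\{p'_1,\dots,p'_K,\infty\}$.

#### 7.2.2 Analysis

**Lemma 7.1.** With the sample size of Theorem 3.1 and probability at least $1-\delta/3$, every $j\in[K]$ satisfies
$$\bar\Pi(\lambda_j)-U_{\lambda_j}(p_j)\le5\eta s_j,\qquad(1-4\eta)s_j\le\hat s_j\le s_j/(1-\eta).$$

*Proof.* We first show that $\mathcal C$ contains a good rule. Fix $j$, and let $G_k(z)=(k/K-\lambda_j)^+Q_z(k/K)$. The functions $f_k=\mathrm{lev}\circ G_k$ are all monotone in the true order. If $k$ maximizes $f_k(z)$, then
$$G_k(z)+q\ge(1-\eta)\big(\max_{k'}G_{k'}(z)+q\big).$$
Take the map $\kappa$ from Theorem 3.5(b). Its failures cost at most $1/K$, and by (7) the grid costs at most $1/K$. Since $1/K\le\eta q\le\eta s_j$,
$$\mathbf EF_{j,\kappa}+q\ge(1-3\eta)s_j. \tag{12}$$

Next, the superlevel sets of all the functions $F_{j,\kappa}$ have the form $\{v\ge\kappa(z)/K>y\}$. By (3), $\Delta_B=O(b^2\Delta)$, and we also have $\log B=O(b)$. So Theorem 3.5(a) gives $\ln\Gamma(2m)=O(b^6\Delta\log m)$ for these events. Lemma 2.2 then requires
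$$m\ge O\big(\epsilon^{-2}q^{-1}(b^8\Delta\log m+b^2\log(1/\delta))\big),$$
which the sample size of Theorem 3.1 satisfies.

For an $\eta$-accurate sample, (2) and (12) give $\hat s_j\ge(1-4\eta)s_j$. Applying (2) once more,
$$s_j\ge U_{\lambda_j}(p_j)+q\ge(1-\eta)\hat s_j\ge(1-5\eta)s_j. \qquad\blacksquare$$

These errors are relative, so they can be much larger at low costs than at high ones. The tree is shaped so that a rule never inherits a much larger error bound than its own.

**Lemma 7.2.** We have $p'_1\le\dots\le p'_K$ and $p'_j\ge\lambda_j$. On the event of Lemma 7.1,
$$\bar\Pi(\lambda_j)-U_{\lambda_j}(p'_j)\le45\,b\eta\,s_j .$$

*Proof.* By induction down the tree, every clipped rule in the subtree of $j$ lies between $p'_{j^-}$ and $p'_{j^+}$. This gives the ordering. Induction also gives $p'_j\ge p_j\wedge p'_{j^+}\ge\lambda_j$.

The root of each interval $I$ has $\hat s$-value at most $2\min_I\hat s$. So every ancestor $i$ of $j$ has $\hat s_i\le2\hat s_j$, and hence $s_i\le3s_j$ by Lemma 7.1.

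We next bound the depth. When a non-flat interval is split, its right part is flat, and the minimum of $\hat s$ on its left part is more than twice the old minimum. Subintervals of flat intervals are flat. So a path meets at most $\log_2(1+1/q)\le b$ non-flat intervals and at most $b+1$ flat ones. It therefore has at most $3b$ nodes.

Fix $z$, and define the regret
$$e_j(p)=\bar g_z(\lambda_j)-(p(z)-\lambda_j)Q_z(p(z)).$$
It is nonnegative for every grid rule. At $z$, the rule $p'_j$ agrees with $p_j$, with $p_j\vee p'_{j^-}$, or with $p_j\wedge p'_{j^+}$. Apply (1) conditionally on $z$ and drop a nonnegative regret:
$$e_j(p_j\vee p'_{j^-})\le e_j(p_j)+e_{j^-}(p'_{j^-}),\qquad e_j(p_j\wedge p'_{j^+})\le e_j(p_j)+e_{j^+}(p'_{j^+}).$$
Only one case applies at $z$. So by induction $e_j(p'_j)\le\sum_ie_i(p_i)$, where $i$ ranges over the path from the root to $j$. Taking expectations over $z$ bounds the regret by $3b\cdot5\eta\cdot3s_j$. ∎

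*Proof of Theorem 3.1.* The set $\mathcal L$ is a chain, so it is closed under $\wedge$ and $\vee$. Put $\alpha=45b\eta=O(\epsilon)$. For $\lambda>1$, the rule $\infty$ satisfies (8). For $\lambda\le1$, choose $j$ with $\lambda\le\lambda_j\le\lambda+1/K$. Then $p'_j\ge\lambda$. By Lemma 7.2 and the Lipschitz property of $\bar\Pi$,
$$U_\lambda(p'_j)\ge U_{\lambda_j}(p'_j)\ge(1-\alpha)\bar\Pi(\lambda)-\alpha q-1/K .$$
So (8) holds with $\beta=O(\epsilon q)$, and $n\beta=O(\epsilon)\,\mathrm{OPT}$ by (6). Theorem 6.2 completes the proof. ∎

### 7.3 Lower Bound

We hide one bit at each point of a ladder. Most of the probability goes to one further signal with value zero, which we find first.

**Lemma 7.3.** Suppose there is a ladder with $B$ levels and $N_0$ points. Then there is a ladder $z_1,\dots,z_N$ with $B$ levels and $N\ge N_0/40$, together with a further signal $z_0$, such that every pattern $\omega$ has a witnessing order in which $z_0\not\succeq z_j$ for all $j\in[N]$.

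*Proof.* If $N_0<40$, take any order in $\mathcal O$ and two distinct signals. One of them is not above the other. Call it $z_0$, and take $N=1$.

Otherwise, for each pattern fix a witnessing order and a point that is minimal among the ladder points in that order. Some point $z_0$ is chosen for at least $2^{N_0}/N_0$ patterns. These patterns have at least $2^{N_0-1}/N_0$ distinct restrictions to the other points. By Hoeffding's inequality,
$$\sum_{i\le(N_0-1)/4}\binom{N_0-1}{i}\le2^{N_0-1}e^{-(N_0-1)/8}<2^{N_0-1}/N_0 .$$
By Sauer's lemma, the restrictions shatter more than $(N_0-1)/4$ points. Keep those points. ∎

*Proof of Theorem 3.2.* Let $\gamma=17C\epsilon\le1/4$.

**Two distributions.** Following [HMR15], let $D_1$ and $D_0$ have the concave revenue curves
$$R_1(a)=1-a,\qquad R_0(a)=\min\{1-a,\ 1-2\gamma+a\}.$$
Then $(1-2\gamma)R_1\le R_0\le R_1$, and the monopoly revenues are $1$ and $1-\gamma$. Every price $p$ satisfies
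$$pQ_1(p)+pQ_0(p)\le(1-Q_1(p))+(1-2\gamma+Q_0(p))\le2-2\gamma .$$
Apply the one-bidder form of Myerson's theorem to the equal mixture of $D_0$ and $D_1$. It follows that the losses of any one-bidder auction on the two distributions sum to at least $\gamma$.

The two densities agree up to $p=1/\gamma-1$. The remaining region has probability $\gamma$, and there the densities are $(1+p)^{-2}$ and $(1-2\gamma)(p-1)^{-2}$. Their ratio lies between $1-2\gamma$ and $(1-2\gamma)^{-1}$. Therefore
$$\mathrm{KL}(D_0\|D_1)\le\chi^2(D_0\|D_1)\le16\gamma^3 .$$

**The instances.** Let $B=\lfloor1/(4\gamma)\rfloor$. By (3), $\Delta_B=\Omega(\Delta)$. Take $z_0,z_1,\dots,z_N$ from Lemma 7.3 with $N=\Omega(\Delta)$, or with $N$ arbitrarily large if $\Delta=\infty$. Let $\rho=8q/\epsilon$, so that $n\rho\le1/2$. For $\omega\in\{0,1\}^N$, define $\mathcal D_\omega$ as follows.

- Signal $z_0$ has probability $1-\rho$ and value $0$.
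- Signal $z_j$ has probability $\rho/N$. Its value is $(1-2\gamma)^{-\ell_j}$ times a draw from $D_{\omega_j}$.

The scale factors lie in $[1,2]$. The value distributions are regular and increase stochastically with $2\ell_j+\omega_j$. So they are monotone in the witnessing order of $\omega$. To extend them to all of $Z$, give $z$ the largest distribution among the $z_j\preceq z$, or value $0$ if there is none.

Profiles with exactly one signal other than $z_0$ have probability $n\rho(1-\rho)^{n-1}\ge n\rho/2$. Hence
$$3n\rho/8\le\mathrm{OPT}\le2n\rho .$$
For any marking $u$ with mean $q$, the marked profiles contribute at most
$$\sum_i\mathbf E\Big[u(z^{(i)})\sum_kr(z^{(k)})\Big]\le nq(2+2n\rho)\le3nq\le\epsilon\,\mathrm{OPT},$$
where $z^{(i)}$ is the signal of bidder $i$. So every $\mathcal D_\omega$ is admissible.

**The loss.** We use Assouad's method. Suppose $m\le N/(32\rho\gamma^3)$, and let $\omega,\omega'$ differ only in coordinate $j$. By Pinsker's inequality, the two laws of the sample have total variation distance at most $\sqrt{8m\rho\gamma^3/N}\le1/2$.

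Consider a profile in which one bidder has signal $z_j$ and all others have $z_0$. The other bidders have value zero and pay nothing, so the learner faces a one-bidder problem. For every sample, its losses under $\omega$ and $\omega'$ are nonnegative and sum to at least $\gamma$. Its two expected losses therefore sum to at least $\gamma/2$.

Average over uniform $\omega$. Each such profile has expected loss at least $\gamma/4$, and every other profile has nonnegative loss. So for some $\omega$ the total loss is at least
$$\gamma n\rho/8\ge\gamma\,\mathrm{OPT}/16>C\epsilon\,\mathrm{OPT}.$$
A successful learner thus needs $m>N/(32\rho\gamma^3)=\Omega(\Delta\epsilon^{-2}q^{-1})$. ∎

**Remark 7.4.** The tail and loss calculations are unchanged if each $z_j$ is replaced by a set of signals sharing its value distribution. For $Z=[0,1]$, use disjoint short intervals with uniform signals. The instances then satisfy the tail inequality of [DHP16] at accuracy $\epsilon$ exactly as it is stated there.

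## 8 Extensions

**A Known Partial Order.**

**Lemma 8.1.** If $\mathcal O$ consists of one order, then $\Delta_B$ is the supremum of the sizes of unions of $B$ antichains.

*Proof.* Two ladder points on the same level can be labeled in either order, so they are incomparable. Conversely, take a finite union of $B$ antichains. Let $\ell(z)$ be the size of the longest chain in it that lies strictly below $z$. Then $\ell(z)<B$, and $z\succ z'$ implies $\ell(z)>\ell(z')$. These levels form a ladder. ∎

Thus $\Delta_B=B$ for a real signal, and $\Delta_B=w$ for $w$ unrelated categories.

For the grid $[M]^d$ with the coordinatewise order and constant $d$, we get $\Delta_B=\Theta(M^{d-1}\min\{M,B\})$. For the upper bound, partition the grid into $M^{d-1}$ chains. For the lower bound, partition it by coordinate sum into at most $dM$ antichains, and keep the $B$ largest.

**An Unknown Score.**

**Lemma 8.2.** Suppose $\mathcal O$ consists of total orders which, as subsets of $Z\times Z$, form a class of VC dimension at most $d$. Then $\Delta_B\le B+2d$.

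*Proof.* A ladder with $N$ points contains at least $(N-B)/2$ disjoint pairs, each within one level. Labeling a pair $(1,0)$ or $(0,1)$ forces the outcome of its comparison. So these pairs are shattered. ∎

For linear scores, order $\mathbb R^d$ by $w\cdot z$ with $w$ unknown, breaking ties lexicographically. On a finite set, each such order is induced without ties by a slightly perturbed $w$. Comparisons are then homogeneous halfspaces in $z-z'$, which have VC dimension $d$.

In the other direction, $B$ points on a line form a ladder. So do the $d$ unit vectors on a single level, with $w=\omega$. Hence $\max\{B,d\}\le\Delta_B\le B+2d$. In particular, when $d=O(1/\epsilon)$, not knowing the score costs at most logarithmic factors.

**Independent Signals.** For $d\ge2$, the cube $[0,1]^d$ has infinite antichains, so Theorem 3.2 rules out any sample bound for general signal distributions. Independence restores one.

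**Theorem 8.3.** Let $d$ be constant, let $\epsilon$ be sufficiently small, and let $q\le\epsilon/(16n)$. Suppose $Z=[0,1]^d$ has the coordinatewise order and the coordinates of the signal are independent. In every downward-closed environment, the sample complexity of a $1-O(\epsilon)$ approximation is $\tilde\Theta(\epsilon^{-d-2}q^{-1})$.

*Proof.* For the upper bound, cut each coordinate into intervals as in Section 7.1. Let $\mathcal L$ consist of the grid rules that are constant on each of the $L^d$ product cells. By Lemma 2.1, cells with some index equal to $1$ contribute at most $d\tau$ to $\bar\Pi$.

Map every other cell to the cell whose indices are all smaller by one. This map is injective, and the image dominates the original cell. By independence and (11), the image has at least $(1-8\epsilon)^d$ times its probability. The charging argument of Section 7.1 gives (8) with $\alpha=8d\epsilon$ and $\beta=d\tau+1/K$. Apply Theorem 6.2 with $\log|\mathcal L|=L^d\log(K+1)$.

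For the lower bound, take uniform signals, with $B$ and $\rho$ as in Section 7.3. Divide the upper corner cube of volume $\rho$ into $N=s^d$ equal subcubes, where $s=\lfloor B/d\rfloor$. Index them increasingly by $\{0,\dots,s-1\}^d$, and let the level of a subcube be the sum of its indices. Give value zero to all signals outside the corner.

If two signals in different subcubes are comparable, the larger has a strictly larger level. So every $\mathcal D_\omega$ is monotone. By Remark 7.4, the proof of Theorem 3.2 applies with $N=\Omega(\epsilon^{-d})$. ∎

## References

[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

[AFHH13] S. Alaei, H. Fu, N. Haghpanah, and J. Hartline. The simple economics of approximately optimal auctions. *FOCS*, 2013.

[BBL05] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

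[BHL24] F. Balabdaoui, A. Henzi, and L. Looser. Estimation and convergence rates in the distributional single index model. *Statistica Neerlandica*, 2024.

[BR89] J. Bulow and J. Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 1989.

[CHMY22] Z. Chen, Z. Huang, D. Majdi, and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. arXiv:2205.08062.

[CM05] G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM TODS*, 2005.

[CR14] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.

[DHP16] N. R. Devanur, Z. Huang, and A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016. arXiv:1511.02296, fifth version.

[GHZ19] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

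[GK76] C. Greene and D. Kleitman. The structure of Sperner $k$-families. *Journal of Combinatorial Theory A*, 1976.

[GT25] I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.

[HK25] A. Heuser and T. Kesselheim. Contextual learning for stochastic optimization. arXiv:2505.16829.

[HKZ23] A. Henzi, G.-R. Kleger, and J. Ziegel. Distributional (single) index models. *JASA*, 2023.

[HMR15] Z. Huang, Y. Mansour, and T. Roughgarden. Making the most of your samples. *EC*, 2015.

[Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[Top78] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[VV86] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

[XZS25] H. Xie, Y. Zhu, and D. Shishkin. On the limitations of data-based price discrimination. *Theoretical Economics*, 2025.
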